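# Core Sets for Minimum Volume Enclosing Ellipsoids from $d+k$ Directions: The Sharp Deterministic Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

The core set algorithm of Kumar and Yıldırım starts by collecting the extreme points of a set $S\subseteq\mathbb R^d$ in $d$ directions. We ask what can be achieved by continuing this step for $k$ further directions, with no other access to $S$. The goal is a set $X$ of collected points whose minimum volume enclosing ellipsoid contains $S$ after dilation by a small factor. For $k\to\infty$ with $k\le d\log d$, we prove that the best factor a deterministic algorithm can guarantee is
$$k^{(1+o(1))\frac{d+k}{2k}}.$$
In particular, for fixed $\delta>0$, a deterministic algorithm needs $(1+\frac1{2\delta}+o(1))\,d$ directions to reach the factor $d^{1/2+\delta}$, and this many suffice. The upper bound comes from running column generation on a set and on its polar at the same time. The lower bound holds for arbitrary adaptive deterministic choices of directions. In the same model and range, we also find the sharp exponent for ellipsoidal rounding of centrally symmetric sets.

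## 1 Introduction

We consider the minimum volume enclosing ellipsoid $\mathrm{MVEE}(S)$ of a compact set $S\subseteq\mathbb R^d$ that can be accessed only by optimizing linear functions. This kind of access is standard when $S$ is the set of feasible solutions of a combinatorial problem or the action set of a linear bandit [1, 17].

An ellipsoid with center $c$ and positive definite matrix $Q$ is written
$$E_{Q,c}=\{x\in\mathbb R^d:(x-c)^TQ(x-c)\le1\},$$
and $\rho E_{Q,c}$ is its dilation by $\rho$ about $c$. We call $X\subseteq S$ a *$\rho$-core set* if $S\subseteq\rho\,\mathrm{MVEE}(X)$. This is the notion of Kumar and Yıldırım [10], with $\rho=1+\epsilon$.

Their algorithm has two stages. The first, taken from Betke and Henk [3], maximizes and minimizes $d$ adaptively chosen linear functions over $S$. The second repeatedly adds the point of $S$ that is farthest from the current ellipsoid in its own norm. They observe that the first stage extends easily to unions of balls or ellipsoids, whereas the second is more troublesome, since it maximizes a convex quadratic function. Later improvements of the core set size [15, 4] also work with an explicit list of points. This suggests a question. *If the second stage is dropped and the first is allowed to continue, what does each additional direction buy?*

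The existing oracle algorithms use many more than $d$ directions. Grötschel, Lovász and Schrijver [8] round a convex body within a factor $O(d^{3/2})$, or $O(d)$ in the symmetric case, with polynomially many oracle calls. Clarkson et al. [6] obtain the factor $2d$ for symmetric bodies with $O(d^2\log L)$ separation calls, where $L$ is the ratio of a given initial rounding. The closest result is due to Awerbuch and Kleinberg [1]. They compute a $C$-approximate barycentric spanner with $O(d^2\log_Cd)$ linear optimizations, and such a spanner yields an $O(C\sqrt d)$-core set. Their bound on the number of calls is at least quadratic whenever $C$ is polynomial in $d$.

In the other direction, an oracle can answer as the unit ball would and hide one distant point. This argument, familiar from the hardness of approximating volumes and radii [2, 5], forces a factor of order $\sqrt{d/\log d}$ for polynomially many calls. It gives no more than order $\sqrt d$, even with only $d$ directions. Recent bounds for isotropic rounding [11] concern membership queries, which are a different model.

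A *probe* in a direction $b$ returns a maximizer and a minimizer of $b^Tp$ over $S$. Let $\rho(d,k)$ be the best factor guaranteed by a deterministic algorithm that makes $d+k$ probes and selects its core set from the returned points. We prove that there are absolute constants $c_1,C_1,k_0>0$ such that
$$\left(\frac{c_1k}{\log^8k}\right)^{\frac{d+k}{2k}}\le\rho(d,k)\le(C_1k)^{\frac{d+k}{2k}}\qquad\text{for }k_0\le k\le d\log d.\tag{1}$$
All logarithms are natural. For deterministic algorithms, our bounds have the following consequences.

- With $d$ probes, the best factor is exponential in $d$.
- With $2d$ probes it is $d^{1+o(1)}$, and with $3d$ probes it is $d^{3/4+o(1)}$.
- For fixed $a>0$, the factor $\sqrt d\log^ad$ takes $\Theta(d\log d/\log\log d)$ probes.

In the same range of $k$, the best deterministic rounding ratio for centrally symmetric sets is $\sqrt d\,k^{(1+o(1))(d+k)/(2k)}$ as $k\to\infty$.

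Our algorithm keeps the initialization of [3, 10] and the determinant estimate of Khachiyan [9]. The new ingredient is a second core set, which lies in the polar body. A probe need not find a violator of either ellipsoid individually, but we can choose it so that the *product* of the two violations is large. The lower bound uses a resisting oracle in the sense of Nemirovski and Yudin [12]. Its answers stay very close to a proper subspace even after all $d+k$ probes.

Section 2 fixes the model and recalls the determinant formulation. Section 3 presents the algorithm, and Section 4 proves the lower bound. Section 5 discusses the scope of the results. One Gaussian estimate is deferred to the Appendix.

## 2 The Probing Model and a Determinant Formulation

The following assumption ensures that $\mathrm{MVEE}(S)$ has positive volume.

**Assumption 2.1** The set $S\subseteq\mathbb R^d$ is compact, and its affine hull is $\mathbb R^d$.

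An algorithm chooses each direction as a function of the earlier answers. Its guarantee must hold for every such $S$, however the oracle breaks ties. We count only probes. In particular, the MVEE of points already collected may be computed exactly.

Besides $\rho(d,k)$, we study the *rounding ratio* $R(d,k)$. This is the infimum of all $R$ for which a deterministic algorithm with $d+k$ probes finds, for every $S=-S$, an ellipsoid $E$ centered at the origin with $E\subseteq\mathrm{conv}(S)\subseteq RE$. Both quantities are nonincreasing in $k$.

For a finite list $X$ of vectors spanning $\mathbb R^D$, let $A(X)$ be the unique matrix of largest determinant among
$$\sum_{x\in X}w_x\,xx^T,\qquad w\ge0,\quad\sum_{x\in X}w_x=D.\tag{2}$$
The optimality conditions give $x^TA(X)^{-1}x=1$ whenever $w_x>0$. Since $w_xxx^T\preceq A(X)$, optimal weights satisfy $w_x\le1$.

Suppose that $D=d+1$ and that $X$ consists of the vectors $(p,1)$, $p\in P$, with arbitrary signs. By [10, Lemma 2.1], $\mathrm{MVEE}(P)=E_{Q,c}$, where
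$$c=\frac1{d+1}\sum_{p\in P}w_p\,p,\qquad Q^{-1}=\frac d{d+1}\sum_{p\in P}w_p\,pp^T-d\,cc^T.$$
Block inversion and the bound $w_p\le1$ give, respectively,
$$(p,1)^TA(X)^{-1}(p,1)=\frac{1+d\,(p-c)^TQ(p-c)}{d+1}\qquad(p\in\mathbb R^d),\tag{3}$$
$$Q^{-1}\preceq\sum_{p\in P}pp^T.\tag{4}$$

Define $\phi(\alpha)=\log\alpha-1+1/\alpha$ for $\alpha\ge1$, and $\phi(\alpha)=0$ for $0\le\alpha\le1$. The next estimate is Khachiyan's [9]; see also [10, Lemma 3.2].

**Lemma 2.1** Appending a vector $x$ to $X$ increases $\log\det A(X)$ by at least $\phi(x^TA(X)^{-1}x)$.

**Proof.** Put $A=A(X)$ and $\alpha=x^TA^{-1}x$. We may assume $\alpha>1$. For $\omega=1-1/\alpha$, the matrix $(A+\omega xx^T)/(1+\omega/D)$ is feasible in (2) for the longer list. Its log-determinant exceeds that of $A$ by
$$\log(1+\omega\alpha)-D\log(1+\omega/D)\ge\log\alpha-\omega=\phi(\alpha).\qquad\square$$

## 3 Core Sets from Probes and an Approximation Algorithm

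We state the algorithm for a compact set $K=-K$ that spans $\mathbb R^D$. For core sets we take $K=\{\pm(p,1):p\in S\}$ and $D=d+1$. For rounding a symmetric set we take $K=S$ and $D=d$. In both cases, one probe of $S$ suffices to maximize a linear function over $K$.

---

**Algorithm 1** Column generation on $K$ and its polar

**Require:** Linear optimization over $K$, and a threshold $t>1$

1. Construct the initial lists $X$ and $Y$ as in Section 3.1.
2. **loop**
3. &emsp; Compute $A=A(X)$ and $B=A(Y)$.
4. &emsp; **if** $B^{-1}\preceq t^2A$ **then** return $X$ and $A$.
5. &emsp; Choose $y$ with $y^TB^{-1}y>t^2\,y^TAy$.
6. &emsp; Find $x\in K$ maximizing $y^Tx$, and rescale $y$ so that $y^Tx=1$.
7. &emsp; Append $x$ to $X$ and $y$ to $Y$.
8. **end loop**

---

We call one execution of lines 5–7 an *update*. The algorithm maintains $X\subseteq K$ and
$$|y^Tx|\le1\qquad\text{for all }y\in Y,\ x\in K.\tag{5}$$
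Its progress is measured by
$$\Phi=\log\det A(X)+\log\det A(Y).$$
Section 3.1 shows that $\Phi$ starts nonnegative. Section 3.2 bounds its growth from below and from above, and Section 3.3 compares the two bounds.

### 3.1 Initialization

For $i=1,\dots,D$, choose $y_i\ne0$ orthogonal to $x_1,\dots,x_{i-1}$. Let $x_i$ maximize $y_i^Tx$ over $K$, and rescale $y_i$ so that $y_i^Tx_i=1$. These vectors form the initial lists.

**Lemma 3.1** The initial lists span $\mathbb R^D$ and satisfy (5) and $\Phi\ge0$. For both choices of $K$, they can be constructed with $d$ probes.

**Proof.** Property (5) follows from the symmetry of $K$. The matrix $(y_i^Tx_j)$ is upper triangular with unit diagonal, so both lists are bases. Taking all weights in (2) equal to one gives $e^\Phi\ge\det(y_i^Tx_j)^2=1$.

For $K=S$ the count is clear. For the lifted set, probe any direction $b\neq0$, obtaining a maximizer $p^+$ and a minimizer $p^-$. Before rescaling, take
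$$y_1=(0,1),\quad x_1=(p^-,1),\qquad y_2=(b,-b^Tp^-),\quad x_2=(p^+,1).$$
Each of the remaining $d-1$ pairs costs one probe. $\square$

### 3.2 Updates

**Lemma 3.2** Each update increases $\Phi$ by at least $2\phi(t)$. When the algorithm stops, $x^TA^{-1}x\le t^2D$ for all $x\in K$.

**Proof.** In an update, put $\alpha=x^TA^{-1}x$ and $\beta=y^TB^{-1}y$. The Cauchy–Schwarz inequality gives $1=(y^Tx)^2\le\alpha\,y^TAy$, so line 5 implies $\alpha\beta>t^2$. The function $\xi\mapsto\phi(e^\xi)$ has derivative $\max\{0,1-e^{-\xi}\}$ and is therefore convex and nondecreasing. By Lemma 2.1, $\Phi$ increases by at least
$$\phi(\alpha)+\phi(\beta)\ge2\phi(\sqrt{\alpha\beta})\ge2\phi(t).$$
At termination we have $A^{-1}\preceq t^2B$, while (2) and (5) give $x^TBx\le D$ on $K$. $\square$

The next lemma exploits the fact that a few updates cannot destroy the triangular structure left by the initialization. This is why the base in (1) involves $k$ rather than $d$.

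**Lemma 3.3** After $j\ge1$ updates, $\Phi\le D\log(500j)$.

**Proof.** For a set $J$ of $D$ indices, let $X_J$ be the matrix with columns $x_i$, $i\in J$. Define $Y_I$ likewise. By the Cauchy–Binet formula,
$$\det A(X)=\sum_J\Big(\prod_{i\in J}w_i\Big)\det(X_J)^2\le\frac{D^D}{D!}\max_J\det(X_J)^2\le e^D\max_J\det(X_J)^2.$$
The same holds for $Y$. Hence $e^\Phi\le e^{2D}(\det N)^2$ for some $N=Y_I^TX_J$. By (5), the entries of $N$ lie in $[-1,1]$.

Call an index *initial* if it is at most $D$. Order the rows of $N$ with the noninitial indices first and the initial ones after them in increasing order. Order the columns with the initial indices first in increasing order.

Consider the entry in position $(\mu,\nu)$ with $\mu>\nu+2j$. There are only $j$ noninitial indices, so both its row and its column have initial indices. The row index is at least $\mu-j$. Since $J$ omits at most $j$ initial indices, the column index is at most $\nu+j$. The row index thus exceeds the column index, and the entry is zero.

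Split the columns into consecutive blocks of size $j$, the last possibly smaller, and apply the Laplace expansion along these blocks. In a nonzero term, the rows assigned to block $\ell$ lie among the first $(\ell+2)j$ rows. Of these, $(\ell-1)j$ are assigned to earlier blocks. There are therefore at most $2^{3j}$ choices for each block except the last, whose rows are forced. This gives at most $8^D$ nonzero terms.

By Hadamard's inequality, each term has absolute value at most $j^{D/2}$. Consequently $e^\Phi\le(64e^2j)^D\le(500j)^D$. $\square$

### 3.3 Number of Probes and Analysis of Algorithm 1

**Theorem 3.1** Let $d,k\ge1$. Using fewer than $d+k$ probes, Algorithm 1 finds a $\rho$-core set of at most $d+k$ points, where
$$\rho=\frac{e(d+1)}{\sqrt d}\,(500k)^{\frac{d+1}{2k}}\le(C_1k)^{\frac{d+k}{2k}},\qquad C_1=2000e^2.\tag{6}$$
Moreover,
$$R(d,k)\le e\,d\,(500k)^{\frac d{2k}}\le\sqrt d\,(C_1k)^{\frac{d+k}{2k}}.$$

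**Proof.** Take $t=e(500k)^{D/(2k)}$. Since $\phi(t)>\log t-1$, Lemmas 3.1 and 3.2 show that $k$ updates would give $\Phi>D\log(500k)$. This contradicts Lemma 3.3. There are thus at most $k-1$ updates, which proves the bounds on the numbers of probes and points.

For the lifted set, let $E_{Q,c}$ be the MVEE of the points of $S$ represented in $X$. Lemma 3.2 and (3) give $(p-c)^TQ(p-c)\le t^2(d+1)^2/d$ for every $p\in S$. This is the asserted value of $\rho$.

For $K=S$, let $E=\{x:x^TA^{-1}x\le1/d\}$. Its support function satisfies
$$\sqrt{v^TAv/d}\le\max_{x\in X}|v^Tx|,$$
so $E\subseteq\mathrm{conv}(S)$. Lemma 3.2 gives $S\subseteq tdE$.

The bounds involving $C_1$ follow from $d+1\le2d$, $(500k)^{1/(2k)}\le\sqrt{500}$ and $\sqrt d\le\sqrt k\,e^{d/(2k)}$. $\square$

## 4 A Matching Lower Bound

Throughout this section, $k_0\le k\le d\log d$, where $k_0$ is a sufficiently large absolute constant. Put $m=d+k$ and fix a deterministic algorithm. We may assume that it makes exactly $m$ probes, in unit directions $b_1,\dots,b_m$.

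The oracle will create points proportional to $b_i+z_i$, where $z_i$ is a long perturbation. Section 4.1 identifies perturbations that do not contradict earlier answers. Section 4.2 chooses them so that all the points are nearly orthogonal to a common subspace. Section 4.3 hides one more point in that subspace.

We use the parameters
$$s=\Big\lfloor\frac k{\log^2k}\Big\rfloor,\qquad\sigma=\frac{s^{3/2}}{6k},\qquad L^2=\frac{8k}s,\qquad\Gamma=\frac{\sigma^2}{16L^2}=\frac{s^4}{4608k^3},\qquad\gamma=\frac{d-7s}{k+7s}.$$
The hypothesis $k\le d\log d$ implies $k/\log k\le d$, and hence $s\le d/\log k$. For large $k_0$ we therefore have $s\ge10$, $7s<\min\{d,k\}$, $L\ge2$, and
$$e^{14}k^{3/4}\le\frac k{5000\log^8k}\le\Gamma\le k,\qquad\gamma\ge\frac dk\Big(1-\frac{14}{\log k}\Big).$$
It follows that
$$\Gamma^\gamma\ge(e^{-14}\Gamma)^{d/k}\ge k^{3d/(4k)}\ge e^{3/4}>2.\tag{7}$$
Finally, define $\tau>0$ by
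$$1+4\tau^2L^2=\Gamma^\gamma.\tag{8}$$

### 4.1 Admissible Perturbations

Call $z\in\mathbb R^d$ *admissible at time $i$* if
$$|b_j^Tz|\le\frac{i-j}k\qquad(j=1,\dots,i).$$
In particular, $b_i^Tz=0$. Shrinking an admissible vector preserves admissibility. The following lemma, proved in the Appendix, supplies long admissible vectors.

**Lemma 4.1** Let $i\le m$, let $F$ be a subspace of dimension $2s$, and let $a_1,\dots,a_m$ have norm at most one. Then $F$ contains a vector $z$, admissible at time $i$, with
$$\|z\|=\sigma\qquad\text{and}\qquad|a_j^Tz|\le\sigma\sqrt{\frac{8\log m}s}\quad(j=1,\dots,m).$$

The vectors $a_j$ are needed only in Section 4.3. Until then we take them to be zero.

On receiving $b_i$, the oracle chooses $z_i$ admissible at time $i$ and sets
$$u_i=b_i+z_i,\qquad p_i=e^{-i/k}u_i.$$
It answers with the pair $\pm p_\ell$, where $\ell\le i$ is the least index maximizing $|b_i^Tp_\ell|$. The decreasing scales play the role of the offsets in the classical resisting oracle [12].

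**Lemma 4.2** All $m$ answers are correct for the set $\{\pm p_1,\dots,\pm p_m\}$. They remain correct after adding any points $q$ with $|b_j^Tq|\le e^{-j/k}$ for all $j$.

**Proof.** The maximum reported for probe $j$ is at least $b_j^Tp_j=e^{-j/k}$. By construction, no $\pm p_i$ with $i\le j$ exceeds it. For $i>j$,
$$|b_j^Tp_i|\le e^{-i/k}\Big(1+\frac{i-j}k\Big)\le e^{-j/k}.\qquad\square$$

### 4.2 Keeping the Answers Thin

**Lemma 4.3** The oracle can choose the admissible vectors $z_i$ online so that, after $m$ probes, there is a subspace $G$ of dimension $2s$ with
$$\sum_{i=1}^m(u_i^Tv)^2\le\frac2{\tau^2}\|v\|^2\qquad(v\in G).\tag{9}$$

**Proof.** The oracle maintains a subspace $V$, initially $\mathbb R^d$. After $i$ rounds, let $H$ be the symmetric operator on $V$ defined by
$$v^THv=\|v\|^2+\tau^2\sum_{j\le i}(u_j^Tv)^2\qquad(v\in V).$$
Denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots\ge1$. We track $\det H$ and
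$$\Psi=\sum_{\ell>4s}\log\lambda_\ell.$$
Initially $\det H=1$ and $\Psi=0$. For $v\in V$, write $\|v\|_*=(v^TH^{-1}v)^{1/2}$, so that $\|v\|_*\le\|v\|$.

In each round the oracle chooses $z_i\in V$ by one of the two rules below. Both require $\dim V\ge4s$, which we verify afterwards. Let $\bar b$ be the orthogonal projection of $b_i$ onto $V$. The projection of $u_i$ is then $\bar u=\bar b+z_i$. The operator $H$, its eigenvalues and the norm $\|\cdot\|_*$ refer to the start of the round, and $H'$ is the new operator.

*Cutting round: $\lambda_{2s}>16\Gamma$.* Apply Lemma 4.1 to the span of the first $2s$ eigenvectors. Shrink the resulting vector to obtain $z_i$ with $\|z_i\|=\sigma/L=4\sqrt\Gamma$. Then $\|z_i\|_*\le1$, so
$$\|\bar u\|_*\le2,\qquad\|\bar u\|\ge4\sqrt\Gamma-1\ge2\sqrt\Gamma.$$
Replace $V$ by $V\cap\bar u^\perp$. Since $u_i$ is orthogonal to this subspace, $H'$ is the compression of $H$ to it. By Cramer's rule,
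$$\frac{\det H'}{\det H}=\frac{\|\bar u\|_*^2}{\|\bar u\|^2}\le\frac1\Gamma.\tag{10}$$
By eigenvalue interlacing, and because all eigenvalues are at least one, $\Psi$ does not increase.

*Adding round: $\lambda_{2s}\le16\Gamma$.* Apply Lemma 4.1 to the span of the eigenvectors numbered $2s+1,\dots,4s$. The resulting vector has $\|\cdot\|_*$-norm at least $\sigma/(4\sqrt\Gamma)=L$. Shrink it to obtain $z_i$ with $\|z_i\|_*=L$, and leave $V$ unchanged. Then $H'=H+\tau^2\bar u\bar u^T$, and (8) gives
$$\frac{\det H'}{\det H}=1+\tau^2\|\bar u\|_*^2\le1+\tau^2(L+1)^2\le\Gamma^\gamma.\tag{11}$$

Almost all of this growth goes to the largest eigenvalues. To see this, let $T$ be the span of the first $4s$ eigenvectors of $H$, and write $\bar u=u'+u''$ with $u'\in T$ and $u''\perp T$. Since $T$ is invariant under $H$ and contains $z_i$,
$$\|\bar u\|_*^2=\|u'\|_*^2+\|u''\|_*^2,\qquad\|u'\|_*\ge L-1\ge L/2,\qquad\|u''\|_*\le1.$$
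By interlacing, the product of the $4s$ largest eigenvalues of $H'$ is at least the determinant of its compression to $T$. That determinant equals $\lambda_1\cdots\lambda_{4s}(1+\tau^2\|u'\|_*^2)$. Hence $\Psi$ increases by at most
$$\log\frac{1+\tau^2\|u'\|_*^2+\tau^2\|u''\|_*^2}{1+\tau^2\|u'\|_*^2}\le\frac{\|u''\|_*^2}{\|u'\|_*^2}\le\frac4{L^2}.\tag{12}$$

*Counting the rounds.* Suppose that $f$ cutting rounds have occurred so far. There have been at most $m-f$ adding rounds. Since $\det H\ge1$, (10) and (11) imply $f\le\gamma(m-f)$, that is,
$$f\le\frac{\gamma m}{1+\gamma}=d-7s.$$
By induction, $\dim V\ge7s$ after every round, so the two rules are always applicable.

Let $n\ge7s$ be the final dimension of $V$. There were $d-n$ cutting rounds and $k+n$ adding rounds. By (12), the final eigenvalues satisfy
$$(n-6s)\log\lambda_{n-2s}\le\sum_{\ell=4s+1}^{n-2s}\log\lambda_\ell\le\Psi\le\frac{4(k+n)}{L^2}.$$
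The ratio $(k+n)/(n-6s)$ decreases in $n$, so
$$\log\lambda_{n-2s}\le\frac{4(k+7s)}{L^2s}\le1.$$
Let $G$ be the span of the last $2s$ eigenvectors. On $G$ we have $v^THv\le e\|v\|^2$, which implies (9). $\square$

### 4.3 The Hidden Point and the Optimal Exponent

**Theorem 4.1** There are absolute constants $c_1,k_0>0$ such that, for $k_0\le k\le d\log d$,
$$\rho(d,k)\ge\left(\frac{c_1k}{\log^8k}\right)^{\frac{d+k}{2k}},\qquad R(d,k)\ge\sqrt d\left(\frac{c_1k}{\log^{11}k}\right)^{\frac{d+k}{2k}}.$$
Both bounds for deterministic algorithms hold already on finite centrally symmetric inputs. The second holds even if the output $E$ may be an arbitrary convex set.

**Proof.** Run the oracle of Lemma 4.3. Let $a_j$ be the projection of $\tau u_j/\sqrt2$ onto $G$. By (9), $\|a_j\|\le1$. Apply Lemma 4.1 with $F=G$ and $i=m$, and put $q=e^{-m/k}z$. Then $q\in G$, $\|q\|=e^{-m/k}\sigma$, and for all $j$,
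$$|b_j^Tq|\le e^{-m/k}\,\frac{m-j}k\le e^{-j/k},\qquad|p_j^Tq|\le\eta\|q\|,\quad\text{where }\eta=\frac4\tau\sqrt{\frac{\log m}s}.$$
Let $e_1,\dots,e_d$ be the standard basis, let $\eta_0=\min\{\eta,e^{-m/k}\}$, and define
$$S_0=\{\pm p_1,\dots,\pm p_m\}\cup\{\pm\eta_0e_1,\dots,\pm\eta_0e_d\},\qquad S_1=S_0\cup\{\pm q\}.$$
Both sets satisfy Assumption 2.1. By Lemma 4.2, the answers are correct for both, so the output of the algorithm must be valid for both.

Put $r=m/k=1+d/k$. From (7) and (8),
$$\frac{\tau^2\|q\|^2}4=e^{-2r}\,\Gamma(\Gamma^\gamma-1)\ge e^{-2r}\,\frac\Gamma2\,(e^{-14}\Gamma)^{d/k}\ge(e^{-16}\Gamma)^r.\tag{13}$$

*Core sets.* Suppose that the output $P\subseteq\{\pm p_1,\dots,\pm p_m\}$ is a $\rho$-core set of $S_1$. Then $P$ affinely spans $\mathbb R^d$. Write $\mathrm{MVEE}(P)=E_{Q,c}$. By (4) and (9),
$$q^TQ^{-1}q\le2\sum_{j=1}^m(p_j^Tq)^2\le\frac{4\|q\|^2}{\tau^2}.$$
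Both $q$ and $-q$ lie in $\rho E_{Q,c}$, so $\|q\|^2\le\rho\,(q^TQ^{-1}q)^{1/2}$. Thus $\rho\ge\tau\|q\|/2$. The first bound follows from (13) and $\Gamma\ge k/(5000\log^8k)$.

*Rounding.* An output $E$ with ratio $R$ satisfies $E\subseteq\mathrm{conv}(S_0)$ and $q\in RE$. Hence
$$\|q\|^2\le R\max_{p\in S_0}q^Tp\le R\,\eta\|q\|.$$
Together with (13), this gives
$$R^2\ge\frac s{4\log m}\,(e^{-16}\Gamma)^r.$$
Since $d\le rk$, $\log m\le r\log k$ and $s\ge k/(2\log^2k)$, we have
$$\frac{4d\log m}s\le8r^2\log^3k\le(8e^2\log^3k)^r.$$
Therefore $R^2\ge d\,\big(e^{-18}\Gamma/(8\log^3k)\big)^r$, which proves the second bound. $\square$

Theorems 3.1 and 4.1 together establish (1).

**Corollary 4.1** The following statements hold for deterministic algorithms as $d\to\infty$.

1. For fixed $k\ge0$, $\rho(d,k)=e^{\Theta(d)}$.
2. For fixed $\kappa>0$ and $k=\lceil\kappa d\rceil$,
$$\rho(d,k)=d^{\frac12+\frac1{2\kappa}+o(1)},\qquad R(d,k)=d^{1+\frac1{2\kappa}+o(1)}.$$
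3. For fixed $\delta>0$, the least number of probes that guarantees a $d^{1/2+\delta}$-core set is $(1+\frac1{2\delta}+o(1))\,d$.
4. For fixed $a>0$, the least number of probes that guarantees a $(\sqrt d\log^ad)$-core set is $\Theta(d\log d/\log\log d)$.

**Proof.** The upper bound in part 1 follows from Theorem 3.1 with $k=1$, which uses only $d$ probes. For the lower bound, increase $k$ to a constant at least $k_0$ for which $c_1k/\log^8k>1$, and apply Theorem 4.1. Part 2 is immediate from the two theorems. Part 3 follows from part 2 by monotonicity.

For part 4, take $k=\lceil\beta d\log d/\log\log d\rceil$ with fixed $\beta>0$. The explicit factor in (6) and Theorem 4.1 give
$$(\log d)^{\frac1{2\beta}-4-o(1)}\le\frac{\rho(d,k)}{\sqrt d}\le(\log d)^{\frac1{2\beta}+o(1)}.$$
Thus $\beta=1/a$ suffices, while $\beta=1/(2a+10)$ does not. $\square$

## 5 Discussion

We have determined the exponent of the best core set guarantee obtainable deterministically from $d+k$ directions, for $k\to\infty$ with $k\le d\log d$. Any fixed positive fraction of extra directions turns the exponential guarantee of the initialization into a polynomial one, whereas $o(d)$ extra directions do not.

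The rounding result can also be read as a statement about norms. A subgradient of a norm at $b\ne0$ is a maximizer of $b^Tp$ over the dual unit ball. Hence, for fixed $\kappa>0$, a deterministic algorithm with $\lceil(1+\kappa)d\rceil$ subgradient evaluations can approximate an unknown norm everywhere within $d^{1+1/(2\kappa)+o(1)}$, and no better in the worst case. A Euclidean approximation already attains this exponent.

Exact optimality in line 3 of Algorithm 1 is used only to identify the final ellipsoid with the MVEE of the core set. For rounding, one can start with unit weights and apply the rank-one formula from the proof of Lemma 2.1 whenever the corresponding violation exceeds one. Lemmas 3.1–3.3 remain valid, and each update then takes $O(d^3)$ arithmetic operations in addition to its probe.

The lower bound concerns access by probes. When $S$ is an explicit union of ellipsoids, maximum violators can be computed efficiently and much better approximations are available [16].

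Two questions remain. The first is to close the polylogarithmic gap between the bases in (1). The second is whether random directions, which [10] uses in its initialization, can improve the exponent. Our oracle adapts the input to the directions it receives, so Theorem 4.1 does not cover randomized algorithms that are allowed to fail with small probability.

## Appendix

The Khatri–Šidák inequality [13, 14] states that centered jointly Gaussian variables $\xi_j$ and positive numbers $h_j$ satisfy
$$\Pr\big(|\xi_j|\le h_j\text{ for all }j\big)\ge\prod_j\Pr\big(|\xi_j|\le h_j\big).$$
Its use for finding long vectors in an intersection of slabs follows Gluskin [7].

**Proof of Lemma 4.1.** Choose an $s$-dimensional subspace $F'\subseteq F$ orthogonal to every $b_j$ with $i-s<j\le i$. Let $g$ be a standard Gaussian vector in $F'$, and consider the conditions
$$|b_j^Tg|\le\frac{3(i-j)}s\quad(1\le j\le i-s),\qquad|a_j^Tg|\le\sqrt{2\log m}\quad(1\le j\le m).\tag{14}$$
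A centered Gaussian variable of variance at most one exceeds $h$ in absolute value with probability at most $e^{-h^2/2}$. Each condition in (14) thus fails with probability at most $1/2$. Grouping the values of $i-j$ into intervals of length $s$ and using $s\ge10$, we see that the failure probabilities sum to at most
$$s\sum_{\ell\ge1}e^{-9\ell^2/2}+1\le\frac s{80}+1\le\frac s8.$$
Since $1-x\ge e^{-2x}$ on $[0,1/2]$, the Khatri–Šidák inequality shows that (14) holds with probability at least $e^{-s/4}$.

On the other hand, Markov's inequality gives
$$\Pr\big(\|g\|^2\le s/4\big)\le e^{3s/8}\,\mathbb E\,e^{-3\|g\|^2/2}=\big(e^{3/8}/2\big)^s<e^{-s/4}.$$
Some $g\in F'$ therefore satisfies (14) and has norm greater than $\sqrt s/2$. Shrink it to norm $\sqrt s/2$ and put $z=sg/(3k)$. Then $\|z\|=\sigma$, the vector $z$ is admissible at time $i$, and
$$|a_j^Tz|\le\frac s{3k}\sqrt{2\log m}=\sigma\sqrt{\frac{8\log m}s}\qquad(j=1,\dots,m).\qquad\square$$
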